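# A Square-Root Law for Sending a Bivariate Gaussian Source Over a Gaussian MAC with Unidirectional Conferencing and Bandwidth Compression

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two encoders observe the components of a memoryless bivariate Gaussian source with correlation $0<\rho<1$. They must convey $\kappa>1$ source pairs per use of a Gaussian multiple-access channel, and Encoder 1 can send $C$ nats per channel use to Encoder 2. The least product of the two distortions can be expressed through an effective correlation of the channel inputs. We prove that, when first the SNR grows and then $C\to0$, this correlation is
$$\rho+\rho\sqrt{\frac{1-\rho^2}{1+\rho^2}\Big(1-\frac1\kappa\Big)C}+o(\sqrt C)$$
for all power constraints. The gain is attained by using the conference to select a subspace of the source block. Schemes that use it only to superimpose a common codeword, as the vector-quantizer of Bross and Laufer does, gain $O(C)$. The converse covers all codes and is a rate-limited counterpart of Witsenhausen's maximal-correlation lemma. For every $C$, we also determine one minus the square of the high-SNR effective correlation to within a factor of four on either side.

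## I. Introduction and Problem Statement

Encoders that observe correlated sources can correlate their inputs to a Gaussian multiple-access channel (MAC) and thereby increase the received power. A conference link lets them go further. We ask how much a link of small capacity is worth. The model is that of Bross and Laufer [1], except that the source may be faster than the channel.

Logarithms are natural, and $|\cdot|$ is the Euclidean or Frobenius norm. The number of channel uses is $n$. For random vectors or matrices of any size we write $\langle A,B\rangle=\frac1n\mathsf E[A\cdot B]$ and $\|A\|^2=\langle A,A\rangle$.

Fix a rational $\kappa\ge1$, and let $m=\kappa n$ be an integer. The source block $S=(S_1,S_2)\in\mathbb R^m\times\mathbb R^m$ consists of IID pairs of standard Gaussians with correlation $\rho\in(0,1)$. A code consists of a conference message $W=f(S_1)$ with at most $e^{nC}$ values, channel inputs
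$$X_1=\varphi_1(S_1),\qquad X_2=\varphi_2(S_2,W)$$
in $\mathbb R^n$ with $\|X_\nu\|^2\le P_\nu$, and reconstructions $\hat S_\nu(Y)$. Here $P_1,P_2>0$ and
$$Y=X+Z,\qquad X=X_1+X_2,$$
where $Z\sim\mathcal N(0,NI_n)$ is independent of $S$. Inputs of full power and correlation $r$ produce the received power
$$Q(r)=P_1+P_2+2r\sqrt{P_1P_2}.$$

*Definition 1:* A pair $(d_1,d_2)$ is *achievable* if some sequence of codes satisfies $\limsup\frac1m\mathsf E|S_\nu-\hat S_\nu|^2\le d_\nu$ for $\nu=1,2$. Its *effective correlation* is the number $\varrho$ with
$$\Big(\frac{1-\rho^2}{d_1d_2}\Big)^{\kappa}=1+\frac{Q(\varrho)}N .$$
Let $\varrho^*(C,N)$ be the supremum of $\varrho$ over achievable pairs. Its lower and upper limits as $N\to0$ are $\underline\varrho(C)$ and $\overline\varrho(C)$.

Knowing $\varrho^*$ is the same as knowing the least product $d_1d_2$. Since $h(S|Y)\le h(S_1-\hat S_1)+h(S_2-\hat S_2)$, a code with distortions $(d_1,d_2)$ satisfies
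$$I(X;Y)=I(S;Y)\ge\frac m2\log\frac{1-\rho^2}{d_1d_2}.\tag{1}$$

For $\kappa=1$ and no conference, Lapidoth and Tinguely [2] showed that the high-SNR effective correlation is $\rho$. Their converse rests on Witsenhausen's lemma [3], by which functions of $S_1$ and of $S_2$ have correlation at most $\rho$. Bross and Laufer [1] introduced the conference, again for $\kappa=1$. They extended the vector-quantizer of [2] by a common codeword and found high-SNR asymptotics for $C=\infty$. Their necessary condition does not involve $C$. Later outer bounds for correlated sources over a MAC [4], [5] concern encoders without a conference link.

With independent messages, a conference adds at most $C$ to the sum-capacity [6]. Noorzad, Effros and Langberg [7] obtained a gain of order $\sqrt C$ from a facilitator that hears both encoders and answers at rate $C$. In our problem no encoder or helper has such access to both sources, and $C$ is all the communication between the encoders.

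Our contributions are as follows.

- We bound the effective correlation of all codes for small $C$, by showing that every good code is nearly linear on a subspace that is cheap to describe.
- For $\kappa>1$ we construct a subspace-quantizer that meets this bound at high SNR, including the coefficient of $\sqrt C$.
- We show that inputs of the form used in [1] gain only $O(C)$.
- For $\kappa>1$ and every $C$, we give high-SNR bounds that agree up to absolute constants.

Several tools are borrowed. The scheme uses the common codeword of [1], [6] and the correlation-preserving codes of Cover, El Gamal and Salehi [8]. Hadar and Shayevitz [9] send the index of the first unusually large sample in order to estimate a correlation, and we apply a similar rule to subspaces. The converse uses Oohama's entropy-power argument [10], auxiliary noisy observations as in [11], and hypercontractivity, which Kamath and Anantharam [12] applied to simulation without communication. Revealing a Gaussian observation to simplify a conditional law is an idea from stochastic localization [13], [14].

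Section II states the results. Sections III–VI and the Appendix contain the proofs.

## II. Main Results

Throughout,
$$\gamma=\rho\sqrt{\frac{1-\rho^2}{1+\rho^2}\Big(1-\frac1\kappa\Big)} .$$

### A. Necessary condition

**Theorem 1.** Fix $\rho$, $\kappa\ge1$, $P_1$, $P_2$ and $N_0<\infty$. For every $\eta>0$ there is a $C_0>0$ such that, for $0<C\le C_0$ and $N\le N_0$, every code of every block-length satisfies
$$I(X;Y)\le\frac n2\log\Big(1+\frac{Q\big(\rho+(\gamma+\eta)\sqrt C\big)}N\Big).$$
By (1), it follows that $\varrho^*(C,N)\le\rho+(\gamma+\eta)\sqrt C$.

*Proof:* See Section III.

*Remark 1:* A bound on the ordinary correlation of the inputs cannot give this result. One conference bit already allows $X_1$ and $X_2$ to be proportional. The proof has to use the fact that the inputs also carry information.

### B. Subspace-quantizer scheme

Let $\kappa>1$. Encoder 1 searches a codebook of $n$-dimensional subspaces of $\mathbb R^m$ for one in which $S_1$ has energy $t>1$ per dimension. It conveys the index to Encoder 2 by binning. Both encoders then transmit their projections on this subspace, together with a common codeword and weak private codewords.

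For $0<t<\kappa$ and $0<u\le1$, define
$$t_0=\frac{\kappa-t}{\kappa-1},\qquad \rho_t=\rho\sqrt{\frac t{1-\rho^2+\rho^2t}},$$
$$R_u(t)=-\frac12\log(1-u^2+u^2t)-\frac{\kappa-1}2\log(1-u^2+u^2t_0),\qquad C_u(t)=R_1(t)-R_u(t).$$
In the scheme, $t_0$ is the energy per dimension left outside the subspace and $\rho_t$ is the correlation of the projections. The index has rate $R_1(t)$ before binning and $C_\rho(t)$ after binning.

**Theorem 2.** Let $\kappa>1$, $1\le t<\kappa$ and $C\ge C_\rho(t)$, and put
$$r=\tanh\big(R_1(t)+\operatorname{artanh}\rho_t\big).$$
Suppose that $d_1,d_2\to0$ as $N\to0$, and that
$$\limsup_{N\to0}N\Big(\frac{1-\rho^2}{d_1d_2}\Big)^\kappa<Q(r).\tag{2}$$
Then $(d_1,d_2)$ is achievable for all sufficiently small $N$. In particular, $\underline\varrho(C)\ge r$.

*Proof:* See Section IV.

We will use the representation
$$C_u(t)=\ell_u(t)+(\kappa-1)\ell_u(t_0),\qquad \ell_u(s)=\frac12\log\Big(u^2+\frac{1-u^2}s\Big).$$
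For $u<1$, the function $\ell_u$ is decreasing and strictly convex, with $\ell_u''(1)=(1-u^4)/2$. Hence $C_u$ is strictly convex, tends to infinity as $t\to\kappa$, and satisfies
$$C_u(1+\tau)=\frac{1-u^4}{4(1-1/\kappa)}\,\tau^2+O(\tau^3).\tag{3}$$

### C. Superposition schemes

In the vector-quantizer of [1], Encoder 2 sends a function of $S_2$ plus a codeword recovered from the conference. The next bound applies to every scheme of this form, even if Encoder 2 is handed the index of that codeword without error.

**Proposition 1.** Let $W$ be a finite-valued function of $S_1$ with $H(W|S_2)\le nC$. If $X_1=\varphi_1(S_1)$ and $X_2=g(S_2)+g_0(W)$ meet the power constraints, then
$$\frac1nI(X;Y)\le\frac12\log\Big(1+\frac{Q(\rho)}N\Big)+\frac C{1-\rho^2}.$$
The high-SNR effective correlation of such schemes is therefore at most $\rho+O(C)$.

*Proof:* See Section V.

### D. High-SNR asymptotics with small conferencing capacity

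**Theorem 3.** Let $\kappa>1$. For all $P_1,P_2>0$, both $\underline\varrho(C)$ and $\overline\varrho(C)$ equal
$$\rho+\gamma\sqrt C+o(\sqrt C)\qquad\text{as }C\to0.$$

*Proof:* Theorem 1 gives the upper bound. For the lower bound, choose $t=1+\tau>1$ with $C_\rho(t)=C$. By (3),
$$\tau=2\sqrt{\frac{(1-1/\kappa)C}{1-\rho^4}}+O(C).$$
Theorem 2 gives $\underline\varrho(C)\ge\rho_t=\rho+\frac12\rho(1-\rho^2)\tau+O(\tau^2)=\rho+\gamma\sqrt C+O(C)$. ∎

*Discussion:* Raising the effective correlation by a small $\delta$ requires a conference rate of $(1+o(1))\delta^2/\gamma^2$. Superposition schemes require a rate at least proportional to $\delta$, so they lose an unbounded factor.

The reason is that raising the conditional variance of $S_1$ increases the correlation to first order, at an information cost of second order. A jointly Gaussian description of $S_1$ cannot raise any conditional variance. The subspace-quantizer does so by taking energy from the $m-n$ dimensions that are not transmitted in analog form. At $\kappa=1$ there are no such dimensions, and Theorem 1 shows that the square-root term is absent.

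### E. High-SNR asymptotics with arbitrary conferencing capacity

**Theorem 4.** For $C\ge0$, let
$$\Psi(C)=e^{-2C}(1-\rho^2)^\kappa\big(1-\rho^2e^{-2C/\kappa}\big)^{1-\kappa}.$$
For all $\kappa>1$ and $P_1,P_2>0$,
$$\tfrac14\Psi(C)\le1-\overline\varrho(C)^2\le1-\underline\varrho(C)^2\le4\Psi(C).$$
The bound $\overline\varrho(C)\le\sqrt{1-\Psi(C)/4}$ also holds for $\kappa=1$.

*Proof:* See Section VI.

*Remark 2:* The correlations computed in [1, Section II.E] tend to one as $N\to0$ with $C$ fixed. By Theorem 4 they cannot be attained as effective correlations.

*Remark 3:* We do not determine the exact value at a fixed $C>0$, and we do not treat $\kappa<1$ or two-way conferences.

## III. Proof of Theorem 1

### A. Preliminaries

Put $a=\sqrt{P_1}$, $b=\sqrt{P_2}$, $F=X_1/a$ and $G=X_2/b$. Define
$$c=\langle F,G\rangle,\qquad e_1=\|F-\mathsf E[F|S_2,W]\|^2,\qquad e_2=\|G-\mathsf E[G|S_1]\|^2 .$$
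Say that a code *supports* $r\in[0,1)$ if $I(X;Y)\ge\frac n2\log(1+Q(r)/N)$. The maximum-entropy bound then gives $Q(r)\le\|X\|^2\le Q(c)$. Estimating $F$ by $cG$ and $G$ by $cF$, we obtain
$$c\ge r,\qquad e_1,e_2\le1-c^2\le1-r^2 .\tag{4}$$

The symbol $Z'$ denotes a fresh standard Gaussian vector or matrix each time it is introduced. Let $Y_x=\sqrt x\,X+Z'$. For $0<x\le1/N$, this is a scaled and degraded version of $Y$, and the entropy-power inequality gives
$$I(X;Y_x)\ge\frac n2\log(1+xQ(r)).\tag{5}$$

A *description* is a random variable $B$ generated from $S_1$ and independent randomness, with $I(S_1;B)<\infty$. If $B$ includes $W$, then (5) and the maximum-entropy bound give
$$\begin{aligned}
I_0&:=I(S;B,Y_x)\ge\tfrac n2\log(1+xQ(r)),\\
I_1&:=I(S_1;B,Y_x|S_2)\le I(S_1;B)+\tfrac n2\log(1+xa^2e_1),\\
I_2&:=I(S_2;B,Y_x|S_1)\le\tfrac n2\log(1+xb^2e_2).
\end{aligned}\tag{6}$$

For $u\in[\rho,1)$ and $v=\rho/u$, insert a variable $S'$ between the two source components:
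$$S'=uS_1+\sqrt{1-u^2}\,\Xi',\qquad S_2=vS'+\sqrt{1-v^2}\,\Xi''.$$
Here $\Xi'$ and $\Xi''$ are independent standard Gaussian vectors, independent of $S_1$ and its descriptions. When $u=\rho$ we have $S'=S_2$.

**Lemma 1** (cf. [10]). If a description satisfies $I(S_1;B|S')\le nC'$, then
$$\frac1nI(S_1;B)\le\Phi_u(C'):=\frac\kappa2\log\frac{e^{2C'/\kappa}-u^2}{1-u^2}\le\frac{C'}{1-u^2}.$$

*Proof:* The conditional entropy-power inequality gives
$$e^{-2I(S';B)/m}\ge1-u^2+u^2e^{-2I(S_1;B)/m}.$$
Multiply by $e^{2I(S_1;B)/m}$ and use $I(S_1;B)-I(S';B)=I(S_1;B|S')$. This proves the first bound. For the second, $\Phi_u(0)=0$ and $\Phi_u'(s)=(1-u^2e^{-2s/\kappa})^{-1}$ is decreasing. ∎

**Lemma 2.** Let $B$ be as in Lemma 1. Let $\Theta$ be a square-integrable function of $(S_1,B)$ with values in any Euclidean space. Suppose that $\|\Theta-\Theta'\|\le\epsilon$ for some function $\Theta'$ of $(S',B)$. For $y>0$, the description $B^+=(B,\sqrt y\,\Theta+Z')$ satisfies
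$$\frac{(1-u^2)y}2\,\|\Theta-\mathsf E[\Theta|B^+]\|^2\le\frac1nI(S_1;B^+|S')\le C'+\frac{y\epsilon^2}2.\tag{7}$$
In particular, if $C',\epsilon>0$ and $y=2C'/\epsilon$, then
$$I(S_1;B^+|S')\le nC'(1+\epsilon),\qquad\|\Theta-\mathsf E[\Theta|B^+]\|^2\le\frac{\epsilon(1+\epsilon)}{1-u^2}.\tag{8}$$

*Proof:* Given $(S',B)$, subtract $\sqrt y\,\Theta'$ from the new observation. The remaining signal has expected energy at most $ny\epsilon^2$, so it conveys at most $ny\epsilon^2/2$ nats. This proves the right inequality in (7).

By [15], $I(\Theta;B^+|B)$ is half the integral of the minimum mean-square error over SNRs in $[0,y]$. That error is nonincreasing in the SNR, so
$$I(S_1;B^+)\ge I(\Theta;B^+|B)\ge\frac{ny}2\|\Theta-\mathsf E[\Theta|B^+]\|^2.$$
Lemma 1 gives the left inequality. ∎

Thus a quantity that the observer of $S'$ nearly knows can be added to the description at a small *relative* cost, whatever its dimension.

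Define
$$\lambda_1=\frac{a+\rho b}{a(1-\rho^2)},\qquad\lambda_2=\frac{b+\rho a}{b(1-\rho^2)} .$$
These numbers exceed one and satisfy $(1-1/\lambda_1)(1-1/\lambda_2)=\rho^2$.

**Lemma 3** (hypercontractivity). Let $q$ be a Gaussian law on $\mathbb R^m\times\mathbb R^m$. Suppose that invertible affine maps of the separate components turn $q$ into a product of bivariate standard Gaussian laws with correlations in $[0,\rho]$. Let $D=D(p\|q)<\infty$, and let $D_1,D_2$ be the divergences of the two marginals. Then
$$D\le\lambda_1(D-D_2)+\lambda_2(D-D_1).$$

*Proof:* Nelson's inequality [16] states that $\mathsf E_q[f_1(S_1)f_2(S_2)]\le\prod_\nu(\mathsf E_qf_\nu^{\pi_\nu})^{1/\pi_\nu}$ for nonnegative $f_\nu$, whenever $\pi_\nu>1$ and $(\pi_1-1)(\pi_2-1)\ge\rho^2$. Take $f_\nu=(dp_\nu/dq_\nu)^{1/\pi_\nu}$. The Donsker–Varadhan inequality gives the well-known dual form $D_1/\pi_1+D_2/\pi_2\le D$. Now choose $\pi_1=(\lambda_1+\lambda_2-1)/\lambda_2$ and $\pi_2=(\lambda_1+\lambda_2-1)/\lambda_1$. ∎

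### B. Structure of good codes

Scale $P_1,P_2,N,N_0$ by a common factor so that $Q(\rho)=1$. Then
$$T=aS_1+bS_2$$
is standard Gaussian, and $\lambda_1a^2+\lambda_2b^2=1/(1-\rho^2)$.

Consider any sequence of codes with $0<C\to0$ and $N\le N_0$, each supporting some $r\ge\rho$. The block-lengths are arbitrary. To prove Theorem 1 it suffices to show that
$$\limsup\frac{r-\rho}{\sqrt C}\le\gamma .\tag{9}$$
All limits in this section are along this sequence. We write $A\approx A'$ for $\|A-A'\|\to0$, and $o(n)$ for $n\cdot o(1)$. Fix $u\in(\rho,1)$ and $x_0=1/N_0$.

**Lemma 4.** There are a description $B$ that includes $W$, and an $n\times m$ matrix $\mathsf A=\mathsf A(B)$ with orthonormal rows, such that
$$I(S_1;B|S')\le(1+o(1))\,nC,\qquad X\approx\mathsf AT .$$

*Proof:* Let $G_1=\mathsf E[G|S_1]$ and $G'=\mathsf E[G|S_1,S']$. Note that $G'$ is a function of $(S',W)$, and that $\langle F,G_1\rangle=\langle F,G'\rangle=c$.

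*Step 1: $G_1\approx\rho F$.* Take $B=W$ and $x=\sqrt C$ in (6). Apply Lemma 3 with $q$ the source law and $p$ the conditional law of $S$ given $(W,Y_x)$. After averaging, $I_0\le\lambda_1I_1+\lambda_2I_2$, and so
$$\frac{\log(1+x)}x-2\lambda_1\sqrt C\le\lambda_1a^2e_1+\lambda_2b^2e_2 .$$
The left side tends to one. By (4), this forces $e_1,e_2\to1-\rho^2$, then $c\to\rho$, and then $\|X\|\to1$.

Consequently $\|G_1\|^2=\|G\|^2-e_2\le\rho^2+o(1)$. Since $\langle F,G_1\rangle\to\rho$ and $\|F\|\le1$, we conclude that $\|F\|\to1$ and $G_1\approx\rho F$.

*Step 2: $\|G'\|^2\ge v^2-o(1)$.* Let $y=\sqrt C$ and $B_0=(W,\sqrt y\,F+Z')$. Then $I(S_1;B_0)\le n(C+y/2)=o(n)$. By (5),
$$\frac n2\log(1+x_0)\le I(S_1;B_0)+\frac n2\log\big(1+x_0\|X-\mathsf E[X|B_0]\|^2\big).$$
As $\|X\|\to1$, it follows that $\mathsf E[X|B_0]\approx0$. On the other hand,
$$\mathsf E[X|B_0]=\mathsf E[aF+bG_1|B_0]\approx(a+\rho b)\,\mathsf E[F|B_0].$$
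Hence $\|F-\mathsf E[F|B_0]\|\to1$.

Now apply (7) with $\Theta=F$ and $\Theta'=cG'/\|G'\|^2$. This gives
$$(1-u^2)(1-o(1))\le2\sqrt C+1-\frac{c^2}{\|G'\|^2}.$$
Since $c\to uv$, the claim follows.

*Step 3: $G$ is nearly affine in the innovation $S_2-\rho S_1$.* Conditionally on $S_1$, expand $G$ in Hermite polynomials of the normalized innovation. Let $G^{(k)}$ be the part of degree $k$. Then $G^{(0)}=G_1$, and $G^{(1)}=\mathsf K(S_2-\rho S_1)$ for an $n\times m$ matrix $\mathsf K=\mathsf K(S_1)$.

The squared correlation of the innovation with $\Xi'$ is
$$\omega=\frac{v^2-\rho^2}{1-\rho^2}\in(0,1).$$
Taking conditional expectation given $(S_1,\Xi')$ keeps the parts orthogonal and multiplies $\|G^{(k)}\|^2$ by $\omega^k$. Therefore
$$\sum_{k\ge1}\|G^{(k)}\|^2=e_2\le1-\rho^2,\qquad
\sum_{k\ge1}\omega^k\|G^{(k)}\|^2=\|G'\|^2-\|G_1\|^2\ge\omega(1-\rho^2)-o(1).$$
These two relations imply $(\omega-\omega^2)\sum_{k\ge2}\|G^{(k)}\|^2\to0$. Thus
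$$G\approx G_1+\mathsf K(S_2-\rho S_1),\qquad\|\mathsf K\|\le1 .\tag{10}$$

The matrix
$$\mathsf K'=\frac{\mathsf E[G\,(\Xi'')^{\top}|S_1,S']}{\sqrt{1-v^2}}$$
is a function of $(S',W)$. Replacing $G$ in this formula by the right side of (10) gives exactly $\mathsf K$. Bessel's inequality, applied to the error in (10), shows that $\mathsf K\approx\mathsf K'$.

*Step 4: revealing the slope and the intercept.* Apply (8) to $W$ and $\Theta=\mathsf K$, with $\epsilon\to0$. We obtain a description $B_1$ with $I(S_1;B_1|S')\le(1+o(1))nC$, and a matrix $\mathsf L=\mathsf E[\mathsf K|B_1]\approx\mathsf K$ with $\|\mathsf L\|\le1$. Set $\mathsf L$ to zero where $|\mathsf L|$ exceeds a sufficiently high level, which may depend on the code. This makes $\mathsf L$ bounded and preserves both properties.

The innovation is independent of $(S_1,B_1)$, so (10) holds with $\mathsf L$ in place of $\mathsf K$. Equivalently,
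$$\Theta:=G_1-\rho\mathsf LS_1\approx G-\mathsf LS_2 .$$
Taking conditional expectations given $(S_1,S',B_1)$ yields $\Theta\approx G'-v\mathsf LS'$, which is a function of $(S',B_1)$.

A second application of (8) gives a description $B$, extending $B_1$, with $\Theta\approx\mathsf E[\Theta|B]$ and $I(S_1;B|S')\le(1+o(1))nC$. By Lemma 1,
$$I(S;B)=I(S_1;B)\le(1+o(1))\frac{nC}{1-u^2}.\tag{11}$$
Since $F\approx G_1/\rho$, we obtain
$$X\approx\theta+\mathsf LT,\qquad\theta=\Big(\frac a\rho+b\Big)\mathsf E[\Theta|B].\tag{12}$$

*Step 5: the singular values of $\mathsf L$ are near one.* Talagrand's inequality [17] states that a law $p$ can be coupled with the standard Gaussian law at expected squared distance at most $2D(p\|\mathcal N(0,I))$. Apply it to $T$ conditionally on $B$. By (11), there is a standard Gaussian vector $\tilde T$, independent of $B$, with $\tilde T\approx T$.

Let $\Sigma=I+x_0\mathsf L\mathsf L^\top$. Both $\Sigma^{-1/2}$ and $\sqrt{x_0}\,\Sigma^{-1/2}\mathsf L$ are contractions. With $Z'$ the noise in $Y_{x_0}$, (12) gives
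$$\Sigma^{-1/2}\big(Y_{x_0}-\sqrt{x_0}\,\theta\big)\approx\Sigma^{-1/2}\big(\sqrt{x_0}\,\mathsf L\tilde T+Z'\big).$$
The right side is standard Gaussian in $\mathbb R^n$. By (5), (11) and the maximum-entropy bound,
$$\frac n2\log(1+x_0)\le I(S;B)+I(X;Y_{x_0}|B)\le\frac12\mathsf E\log\det\Sigma+o(n).$$

Let $\sigma$ be chosen uniformly among the $n$ singular values of $\mathsf L$. We have shown that
$$\mathsf E\sigma^2\le1,\qquad\mathsf E\log(1+x_0\sigma^2)\ge\log(1+x_0)-o(1).$$
Outside any neighborhood of $s=1$, the function $\log(1+x_0s)$ lies a positive distance below its tangent at $1$. Hence $\sigma\to1$ in probability, and $\mathsf E(\sigma-1)^2\le2-2\mathsf E\sigma\to0$. The polar decomposition therefore has the form $\mathsf L=\mathsf M\mathsf A$, with $\mathsf A\mathsf A^\top=I_n$, $\mathsf M\succeq0$ and $\mathsf M\approx I_n$.

*Step 6: removing the intercept.* Let $\Gamma=2(I+\mathsf M)^{-1}$. The matrices $\Gamma$ and $\Gamma\mathsf M$ have operator norm at most two, and both are within $|\mathsf M-I|$ of $I$. Since $\tilde T$ is independent of $B$, (12) gives
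$$\Gamma X\approx\Gamma\theta+\mathsf A\tilde T,\qquad\Gamma\mathsf A\tilde T\approx\mathsf A\tilde T,\qquad\langle\Gamma\theta,\mathsf A\tilde T\rangle=0 .$$
As $\Gamma$ is symmetric,
$$\langle X,\mathsf A\tilde T\rangle=\langle\Gamma X,\mathsf A\tilde T\rangle+o(1)=1+o(1).$$
Together with $\|X\|\to1$ and $\|\mathsf A\tilde T\|=1$, this proves $X\approx\mathsf A\tilde T\approx\mathsf AT$. ∎

Define the excess energy $\tau$ of this subspace by $\|\mathsf AS_1\|^2=1+\tau$.

**Lemma 5.** The excess energy satisfies
$$|\tau|\le(2+o(1))\sqrt{\frac{(1-1/\kappa)C}{1-u^4}}.$$

*Proof:* If $\kappa=1$, then $\mathsf A$ is orthogonal and $\tau=0$. Otherwise, $S_1$ has average energy $t=1+\tau$ per dimension in the row space of $\mathsf A$, and $t_0$ in its complement. In a block of energy $s$, linear estimation of $S_1$ from $S'$ leaves the error $s(1-u^2)/(1-u^2+u^2s)$ per dimension. Bounding $h(S_1|S',B)$ by the Gaussian entropies of these two errors gives
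$$I(S_1;B|S')\ge nC_u(1+\tau).$$
Lemma 4, the strict convexity of $C_u$, and (3) complete the proof. ∎

### C. Concluding the proof

The approximation in Lemma 4 has error $o(1)$, whereas (9) needs precision $o(\sqrt C)$. We therefore apply Lemma 3 again, with a reference law for which the leading approximation errors cancel.

Fix $\mu>0$ and let $x=\mu\sqrt C$. Consider a reference model in which $S$ has the source law, $S$ is independent of $B$, and $Y_x=\sqrt x\,\mathsf AT+Z'$. Let $q(\cdot|B,Y_x)$ be the posterior of $S$ in this model.

In a basis extending the rows of $\mathsf A$, this posterior is a product of bivariate Gaussian laws. Of these, $m-n$ have correlation $\rho$. The other $n$ have their precision matrix increased by $x(a,b)^\top(a,b)$, so their correlation is
$$\frac{\rho-xab(1-\rho^2)}{\sqrt{(1+x\beta_1)(1+x\beta_2)}},\qquad\beta_1=a^2(1-\rho^2),\quad\beta_2=b^2(1-\rho^2).$$
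This lies in $[0,\rho]$ for small $x$, so Lemma 3 applies to $q$.

Put $\beta_0=1$ and
$$\xi_0=\mathsf AT,\qquad\xi_1=a\mathsf A(S_1-\rho S_2),\qquad\xi_2=b\mathsf A(S_2-\rho S_1).$$
The definitions of $\lambda_1,\lambda_2$ give the identities
$$\xi_0=\lambda_1\xi_1+\lambda_2\xi_2,\qquad\lambda_1\beta_1+\lambda_2\beta_2=1 .\tag{13}$$
Since the innovation is independent of $(S_1,B)$,
$$\|\xi_0\|^2=1+(a+\rho b)^2\tau,\qquad\|\xi_1\|^2=\beta_1+a^2(1-\rho^2)^2\tau,\qquad\|\xi_2\|^2=\beta_2 .\tag{14}$$

In the reference model, the laws of $Y_x$ given $B$, given $(B,S_2)$ and given $(B,S_1)$ are
$$\mathcal N\big(\sqrt x(\mathsf AT-\xi_j),\,(1+x\beta_j)I\big),\qquad j=0,1,2,$$
respectively. Let $\phi_s$ be the density of $\mathcal N(0,sI_n)$. Taking expectation under the true law, define
$$\Lambda_j=\mathsf E\log\frac{\phi_1(Y_x-\sqrt x\,\mathsf AT)}{\phi_{1+x\beta_j}\big(Y_x-\sqrt x(\mathsf AT-\xi_j)\big)} .$$
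Let $p$ be the true posterior of $S$ given $(B,Y_x)$. By Bayes' rule, the averages of $D$, $D-D_2$ and $D-D_1$ are $I_0-\Lambda_0$, $I_1-\Lambda_1$ and $I_2-\Lambda_2$. Lemma 3 therefore gives
$$I_0-\lambda_1I_1-\lambda_2I_2\le\Lambda_0-\lambda_1\Lambda_1-\lambda_2\Lambda_2 .\tag{15}$$

Write $\Delta=X-\mathsf AT$. Lemmas 4 and 5 and (14) show that $\|\Delta+\xi_j\|^2\to\beta_j$. Hence
$$\begin{aligned}
\frac2n\Lambda_j&=\log(1+x\beta_j)-x\|\Delta\|^2+\frac{x\big(\|\Delta+\xi_j\|^2-\beta_j\big)}{1+x\beta_j}\\
&=\log(1+x\beta_j)+2x\langle\Delta,\xi_j\rangle+x\big(\|\xi_j\|^2-\beta_j\big)+o(x^2).
\end{aligned}$$
By (13), the terms $\langle\Delta,\xi_j\rangle$ cancel exactly in (15). By (14), the energy terms combine to $x\rho\chi\tau$, where
$$\chi=(a+\rho b)(b+\rho a)=\rho+ab(1-\rho^2).$$

Let $\zeta=(1-r^2)/(1-\rho^2)\le1$. Substituting (4), (6) and (11) in (15) gives
$$\log\frac{1+xQ(r)}{1+x}+\sum_{j=1}^2\lambda_j\log\frac{1+x\beta_j}{1+x\beta_j\zeta}\le x\rho\chi\tau+\frac{2\lambda_1C}{1-u^2}+o(C).$$
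By $\log s\ge1-1/s$ and (13), the left side is at least
$$\frac x{1+xQ(1)}\Big(2ab(r-\rho)+\frac{r^2-\rho^2}{1-\rho^2}\Big)\ge\frac x{1+xQ(1)}\cdot\frac{2\chi(r-\rho)}{1-\rho^2}.$$
Divide by $x\sqrt C=\mu C$ and use Lemma 5:
$$\limsup\frac{r-\rho}{\sqrt C}\le\rho(1-\rho^2)\sqrt{\frac{1-1/\kappa}{1-u^4}}+\frac{\lambda_1(1-\rho^2)}{\mu\chi(1-u^2)} .$$
The left side depends on neither $\mu$ nor $u$. Letting $\mu\to\infty$ and $u\downarrow\rho$ proves (9). ∎

## IV. Proof of Theorem 2

Since (2) is strict, we may make two simplifications. If $t>1$, we decrease $t$ slightly and assume $C>C_\rho(t)$. We also allow input powers $P_\nu+2\delta$ for an arbitrary fixed $\delta>0$, because the construction can be run with slightly smaller $P_\nu$.

Write
$$R=R_1(t),\qquad t_1=t,\qquad t_2=1-\rho^2+\rho^2t,\qquad\beta=\frac{1-r}{1-\rho_t}\in(0,1].$$
The definition of $r$ gives $e^{2R}\beta=(1+r)/(1+\rho_t)$. Since $Q$ is affine and $Q(s)/(1+s)$ is nonincreasing,
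$$(1-\beta)Q(1)+\beta Q(\rho_t)=Q(r),\qquad e^{2R}\beta Q(\rho_t)\ge Q(r).\tag{16}$$

We code over $k$ blocks, each with $m$ source pairs and $n$ channel uses. First $n$ is chosen large, then $N$ small, and finally $k\to\infty$. In this section, $o(n)$ denotes a term that is $o(n)$ after taking the upper limit of its absolute value as $N\to0$.

### A. Coding scheme

**Code construction.** For each block, all terminals share an independent copy of a random variable $\Omega$. It consists of two parts.

The first is a sequence $\mathcal A=(\mathsf A_1,\mathsf A_2,\dots)$ of independent, uniformly distributed $n\times m$ matrices with orthonormal rows. Define
$$J=\min\big\{j:|\mathsf A_jS_1|^2\ge(t/\kappa)|S_1|^2\big\}.$$
If $t=1$, put $J=1$ instead, so that no conference is needed.

The second is a pair of independent dithers for two lattice quantizers in $\mathbb R^m$. By [18], there are lattices whose normalized second moment tends to $1/(2\pi e)$ as $m\to\infty$. Scale them to have second moments $d_1,d_2$ per dimension. Their cell volumes then satisfy $\log v_\nu=\frac m2\log(2\pi ed_\nu)-o(n)$.

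Subtractive dithered quantization gives $U_\nu=S_\nu+E_\nu$, where $E_1,E_2$ are uniform on the cells and independent of each other and of $(S,\mathcal A)$. Given $\Omega$, we identify $U_\nu$ with its lattice point.

For every index sequence $j^k$, draw a codeword $V^k(j^k)$ with IID $\mathcal N(0,1)$ entries. For every $(j^k,u_\nu^k)$, draw a codeword $V_\nu^k(j^k,u_\nu^k)$ with IID $\mathcal N(0,\delta)$ entries. Assign the sequences $j^k$ at random to $\lfloor e^{knC}\rfloor$ bins. All these choices are independent.

**Encoding.** Encoder 1 sends the bin of $J^k$. Encoder 2 decodes $J^k$ using $(S_2^k,\Omega^k)$. In each block, Encoder $\nu$ transmits
$$X_\nu=\sqrt{(1-\beta)P_\nu}\,V+c_\nu\mathsf A_JU_\nu+V_\nu,\qquad c_\nu=\sqrt{\beta P_\nu/t_\nu}.\tag{17}$$

**Reconstruction.** The receiver decodes $(J^k,U_1^k,U_2^k)$. It outputs the projection of the decoded $U_\nu^k$ on the centered ball of radius $\sqrt{2km}$.

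### B. Expected distortion

Put $B=(J,\mathcal A)$. Let $g_B$ be the following centered Gaussian law for $S$. The vector $S_1$ has variance $t$ in the row space of $\mathsf A_J$ and variance $t_0$ in its complement, and $S_2$ is obtained from $S_1$ as in the source.

**Lemma 6.** As $n\to\infty$, we have $\|\mathsf A_JS_\nu\|^2\to t_\nu$, and
$$H(J|\mathcal A)\le nR+o(n),\qquad H(J|S_2,\mathcal A)\le nC_\rho(t)+o(n),\qquad\mathsf E\,D(P_{S|B}\|g_B)=o(n).$$

*Proof:* The case $t=1$ is immediate, so let $t>1$. For every $s\ne0$, the ratio $|\mathsf A_1s|^2/|s|^2$ has the Beta density proportional to $z^{n/2-1}(1-z)^{(m-n)/2-1}$. By Laplace's method, it exceeds $t/\kappa$ with probability
$$p=t^{n/2}\,t_0^{(m-n)/2}\,e^{o(n)}=e^{-nR+o(n)},$$
and its conditional mean on this event tends to $t/\kappa$. This proves the claim on $\|\mathsf A_JS_1\|^2$. The claim for $S_2$ follows because the innovation is independent of $(S_1,B)$.

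The index $J$ is geometric with parameter $p$, so $H(J|\mathcal A)\le1+\log(1/p)$. The maximum-entropy bound on the row space and its complement gives $I(S_2;B)\ge nR_\rho(t)-o(n)$. The second bound now follows from $H(J|S_2,\mathcal A)=H(J|\mathcal A)-I(S_2;B)$.

Finally, the energies of the two blocks give $-\mathsf E\log g_B(S)=h(S)-nR+o(n)$, while $h(S|B)=h(S)-H(J|\mathcal A)$. The divergence is the difference of these quantities, and so is $o(n)$. ∎

The next lemma is a version of the Cover–El Gamal–Salehi theorem [8] for the present alphabets. Its information quantities refer to one block of (17), with $V,V_1,V_2$ independent of $(S,\Omega)$.

**Lemma 7.** Suppose that $J$ is constant or $H(J|S_2,\Omega)<nC$. Suppose also that $H(\mathcal E|\mathcal K)<I(X;Y|\mathcal K)$ in each of the following cases.

| Case | $\mathcal E$ | $\mathcal K$ |
|---|---|---|
| 1 | $(J,U_1,U_2)$ | $\Omega$ |
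| 2 | $(U_1,U_2)$ | $(\Omega,J,V)$ |
| 3 | $U_1$ | $(\Omega,J,V,U_2,V_2)$ |
| 4 | $U_2$ | $(\Omega,J,V,U_1,V_1)$ |

Then both decoding steps can be performed with error probability tending to zero as $k\to\infty$.

*Proof:* See the Appendix.

The conference condition holds by Lemma 6. We now check the four cases.

Given $(\Omega,J)$, the probability of a pair of lattice points is $v_1v_2$ times the conditional density of $(S_1+E_1,S_2+E_2)$ given $B$, evaluated at $(U_1,U_2)$. Hence
$$H(U_1,U_2|\Omega,J)=h(U_1,U_2|B)-\log(v_1v_2).$$
Bound $h(U_1,U_2|B)$ by $h(U_1|B)+h(U_2-\rho U_1)$. The maximum-entropy bound, applied to $U_1$ on the row space and its complement, yields
$$H(U_1,U_2|\Omega,J)\le\frac m2\log\frac{1-\rho^2}{d_1d_2}-nR+o(n).\tag{18}$$
Adding $H(J|\Omega)$ gives
$$H(J,U_1,U_2|\Omega)\le\frac m2\log\frac{1-\rho^2}{d_1d_2}+o(n).\tag{19}$$

For the channel, write
$$Y=\Upsilon+\mathsf A_J(c_1E_1+c_2E_2)+V_1+V_2+Z,\qquad\Upsilon=\sqrt{(1-\beta)Q(1)}\,V+\mathsf A_J(c_1S_1+c_2S_2).$$
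Under $g_B$, the vector $\Upsilon$ is white Gaussian with variance $Q(r)$, by (16). Its true second moment is asymptotically the same. Lemma 6 and data processing for divergence therefore give
$$h(Y|B)\ge h(\Upsilon|B)\ge\frac n2\log\big(2\pi eQ(r)\big)-o(n).$$
The same argument, without the common codeword, gives
$$h(Y|B,V)\ge\frac n2\log\big(2\pi e\beta Q(\rho_t)\big)-o(n).$$

The dithers are independent of $(S,B,V)$. Conditioning on them lowers either entropy by at most their mutual information with $Y$ given $(S,B,V)$. Because of the Gaussian term $V_1+V_2$, this is at most $\mathsf E|c_1E_1+c_2E_2|^2/(4\delta)$, which vanishes as $N\to0$. Thus
$$I(X;Y|\Omega)\ge\frac n2\log\frac{Q(r)}N-o(n),\qquad I(X;Y|\Omega,J,V)\ge\frac n2\log\frac{\beta Q(\rho_t)}N-o(n).$$
Cases 1 and 2 follow from (2), (16), (18) and (19).

In Case 3, the private codeword alone gives $I(X;Y|\mathcal K)\ge\frac n2\log(\delta/N)$. For fixed $n$, we have $H(U_1|\Omega)\le\frac m2\log(1/d_1)+O(1)$. The required inequality holds because (2) implies $N/d_1^\kappa=O(d_2^\kappa)\to0$. Case 4 is symmetric.

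When decoding is correct and $|S_\nu^k|^2\le2km$, the final projection does not increase the error. The complementary event has vanishing probability and a bounded output per sample, so its contribution to the distortion vanishes. The distortions are therefore at most $d_\nu+o(1)$ as $k\to\infty$.

By Lemma 6, the powers in (17) are below $P_\nu+2\delta$ for large $n$ and small $N$. A conference error changes the power of Encoder 2 by $o(1)$, since $|\mathsf A_jU_2|\le|U_2|$ for every $j$ and the fourth moments are finite.

To remove the shared randomness, concatenate many independent realizations of the whole code. By the law of large numbers, some realization has both powers and both distortions arbitrarily close to their averages. ∎

## V. Proof of Proposition 1

We may assume $\mathsf E g(S_2)=0$. Let $\tilde X_\nu=X_\nu-\mathsf E[X_\nu|W]$, so that $\tilde X_2=g-\mathsf E[g|W]$. The maximal-correlation bound [3] gives $\|\mathsf E[g|S_1]\|\le\rho\|g\|$. Since $W$ is a function of $S_1$,
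$$\|\mathsf E[\tilde X_2|S_1]\|^2=\|\mathsf E[g|S_1]\|^2-\|\mathsf E[g|W]\|^2\le\rho^2\big(\|g\|^2-\|\mathsf E[g|W]\|^2\big)=\rho^2\|\tilde X_2\|^2 .$$
Hence $\langle\tilde X_1,\tilde X_2\rangle\le\rho\sqrt{P_1P_2}$, and $\|\tilde X_1+\tilde X_2\|^2\le Q(\rho)$. It follows that
$$I(X;Y)\le H(W)+\frac n2\log\Big(1+\frac{Q(\rho)}N\Big).$$
Lemma 1 with $u=\rho$ gives $H(W)\le nC/(1-\rho^2)$. By (1), the high-SNR effective correlation satisfies $Q(\varrho)\le e^{2C/(1-\rho^2)}Q(\rho)$. ∎

## VI. Proof of Theorem 4

Let $\Phi=\Phi_\rho$ and $x=1/\Phi'(C)=1-\rho^2e^{-2C/\kappa}\in(0,1)$. Then $\Psi(C)=xe^{-2\Phi(C)}$.

Consider a code that supports $r$. Since $c\ge r$, both $\|F-rG\|^2$ and $\|G-rF\|^2$ are at most $1-r^2$. Put $y=x/(1-r^2)$ and $B=(W,\sqrt y\,F+Z')$. Then $I(S_1;B|S_2)\le nC+\frac n2\log(1+x)$. Lemma 1 and the concavity of $\Phi$ give
$$e^{2I(S_1;B)/n}\le e^{2\Phi(C)}(1+x)^{1/x}.$$

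Estimate $X$ from $B$ by $(a+br)(F+Z'/\sqrt y)$. Both $b^2$ and $(a+br)^2$ are at most $Q(r)$, so the squared error per channel use is at most
$$b^2(1-r^2)+\frac{(a+br)^2}y\le\frac{1+x}x\,(1-r^2)\,Q(r).$$
Now use $I(X;Y)\le I(S_1;B)+I(X;Y|B)$, together with $(1+x)^{1+1/x}\le4$ and $(1+x)^{1/x}\le e$. This gives
$$Q(r)+N\le\frac{4(1-r^2)}{\Psi(C)}\,Q(r)+e^{2\Phi(C)+1}N .$$
Letting $N\to0$ and using (1) proves $\overline\varrho(C)\le\sqrt{1-\Psi(C)/4}$ for all $\kappa\ge1$.

For the other bound, let $\kappa>1$ and choose $t\ge1$ with $C_\rho(t)=C$. Write $R=R_1(t)=C+R_\rho(t)$. Theorem 2 gives $\underline\varrho(C)>0$ and
$$1-\underline\varrho(C)^2\le\frac{1-\rho_t^2}{(\cosh R+\rho_t\sinh R)^2}\le4e^{-2R}(1-\rho_t^2)=4e^{-2C}(1-\rho^2)(1-\rho^2+\rho^2t_0)^{\kappa-1}.$$
Since $t_0\le t$ and $\ell_\rho$ is decreasing, $\ell_\rho(t_0)\ge C/\kappa$. Equivalently,
$$1-\rho^2+\rho^2t_0\le\frac{1-\rho^2}{1-\rho^2e^{-2C/\kappa}} .$$
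Substituting this gives $1-\underline\varrho(C)^2\le4\Psi(C)$. ∎

## Appendix

**Proof of Lemma 7.** Fix a sufficiently small $\eta>0$. If $J$ is not constant, Encoder 2 looks in the received bin for a unique $j^k$ with
$$p(j^k|S_2^k,\Omega^k)\ge e^{-k(nC-\eta)}.$$
The true sequence passes with probability tending to one, by the law of large numbers. At most $e^{k(nC-\eta)}$ sequences pass, so the probability that another one shares its bin tends to zero. We may therefore analyze the receiver as if Encoder 2 knew $J^k$.

For each candidate $(j^k,u_1^k,u_2^k)$ and each of the four cases, the receiver uses the candidate's codewords to compute the score
$$\prod_{i=1}^k p(\mathcal E_i|\mathcal K_i)\,\frac{p(Y_i|X_i)}{p(Y_i|\mathcal K_i)},$$
where $i$ indexes the blocks and $X_i$ is the sum of the two inputs in block $i$. It selects the unique candidate whose four scores all exceed $e^{k\eta}$. The true candidate passes with probability tending to one, because its expected log-score per block is $I(X;Y|\mathcal K)-H(\mathcal E|\mathcal K)>\eta$.

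Assign a false candidate to Case 1 if its $j^k$ is wrong. Otherwise assign it to Case 2, 3 or 4, according to whether both quantized sequences, only the first, or only the second is wrong. In its assigned case, the candidate has the true value of $\mathcal K^k$, and its remaining codewords are independent of the source, the transmitted codewords and the noise.

Averaging $p(Y^k|X^k)$ over these remaining codewords, and summing with weights $p(\mathcal E^k|\mathcal K^k)$ over all values of $\mathcal E^k$, gives $p(Y^k|\mathcal K^k)$. Hence the expected sum of the scores of the false candidates in each case is at most one. By Markov's inequality, the probability that any false candidate passes is at most $4e^{-k\eta}$. ∎

## References

[1] S. I. Bross and Y. Laufer, "Sending a bivariate Gaussian source over a Gaussian MAC with unidirectional conferencing encoders," arXiv:1512.08540, 2015.

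[2] A. Lapidoth and S. Tinguely, "Sending a bivariate Gaussian over a Gaussian MAC," *IEEE Trans. Inform. Theory*, vol. 56, no. 6, 2010.

[3] H. S. Witsenhausen, "On sequences of pairs of dependent random variables," *SIAM J. Appl. Math.*, vol. 28, no. 1, 1975.

[4] B. Güler, D. Gündüz and A. Yener, "Lossy coding of correlated sources over a multiple access channel: Necessary conditions and separation results," arXiv:1612.05225, 2016.

[5] L. Yu, H. Li and C. W. Chen, "Distortion bounds for transmitting correlated sources with common part over MAC," arXiv:1607.01345, 2016.

[6] F. M. J. Willems, "The discrete memoryless multiple access channel with partially cooperating encoders," *IEEE Trans. Inform. Theory*, vol. 29, no. 3, 1983.

[7] P. Noorzad, M. Effros and M. Langberg, "The unbounded benefit of encoder cooperation for the $k$-user MAC," arXiv:1601.06113, 2016.

[8] T. M. Cover, A. El Gamal and M. Salehi, "Multiple access channels with arbitrarily correlated sources," *IEEE Trans. Inform. Theory*, vol. 26, no. 6, 1980.

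[9] U. Hadar and O. Shayevitz, "Distributed estimation of Gaussian correlations," arXiv:1805.12472, 2018.

[10] Y. Oohama, "Gaussian multiterminal source coding," *IEEE Trans. Inform. Theory*, vol. 43, no. 6, 1997.

[11] Z. Reznic, M. Feder and R. Zamir, "Distortion bounds for broadcasting with bandwidth expansion," *IEEE Trans. Inform. Theory*, vol. 52, no. 8, 2006.

[12] S. Kamath and V. Anantharam, "On non-interactive simulation of joint distributions," *IEEE Trans. Inform. Theory*, vol. 62, no. 6, 2016.

[13] R. Eldan, "Taming correlations through entropy-efficient measure decompositions with applications to mean-field approximation," *Probab. Theory Related Fields*, vol. 176, 2020.

[14] A. El Alaoui and A. Montanari, "An information-theoretic view of stochastic localization," *IEEE Trans. Inform. Theory*, vol. 68, no. 11, 2022.

[15] D. Guo, S. Shamai and S. Verdú, "Mutual information and minimum mean-square error in Gaussian channels," *IEEE Trans. Inform. Theory*, vol. 51, no. 4, 2005.

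[16] E. Nelson, "The free Markoff field," *J. Funct. Anal.*, vol. 12, 1973.

[17] M. Talagrand, "Transportation cost for Gaussian and other product measures," *Geom. Funct. Anal.*, vol. 6, 1996.

[18] R. Zamir and M. Feder, "On lattice quantization noise," *IEEE Trans. Inform. Theory*, vol. 42, no. 4, 1996.
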